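# When Limited Memory Makes Categorization Parametric

Claude

*Autonomous unpublished manuscript*

The classical models of categorization either store every exemplar or keep a few averages. This article gives conditions under which a learner that does not do the first must behave as if it did the second. Suppose that response probabilities do not depend on the order of training. Suppose also that, for a single value of $n$, the record of the first $n$ exemplars is a deterministic continuous function with $d<n$ coordinates. Then asymptotic response probabilities, provided they exist and vary continuously with the category distribution, depend on that distribution only through the means of $d$ fixed features. No statistical model or differentiability is assumed, and the bound is sharp. The proof also removes the differentiability assumption from the Darmois–Koopman–Pitman theorem for continuous positive densities that factor everywhere through a continuous statistic. If memory dimension stays bounded, order effects that vanish with training can be allowed. Under affine invariance, the means kept by an order-invariant learner are the moments up to some order. Finally, order-invariant learners with analytic response probabilities are classified without any limit on memory. Near almost every sufficiently long training list, such a learner retains exactly a fixed number of attributes of each exemplar and a fixed number of running sums.

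---

A subject who is learning a category must carry something forward from one trial to the next. According to prototype models, this is an average (Reed, 1972). According to exemplar models, it is the exemplars themselves (Medin & Schaffer, 1978; Nosofsky, 1986). Ashby and Alfonso-Reese (1995) showed that the division matches the one between parametric and nonparametric estimators of a probability density function (pdf). They proposed that research should begin by asking which kind of estimator a person resembles.

Their analysis proceeded model by model, and it raised three general questions. First, they suggested that a shortage of memory might lead a subject to classify parametrically. Must it? Second, they suggested that such a subject might keep a few moments. Why moments? Third, they described a continuum between parametric and nonparametric estimation, but found that the popular models all lay at its ends. Is there a reason for this?

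Intermediate models do exist, based on clusters or mixtures (Anderson, 1991; Love, Medin, & Gureckis, 2004; Rosseel, 2002). In the best-studied case, however, the exact Bayesian learner consults every exemplar, whereas its economical approximations are sensitive to the order of training (Sanborn, Griffiths, & Navarro, 2010). This article shows that such a trade-off is not peculiar to one model. Since different internal representations can produce the same behavior (Barsalou, 1990), memory is defined here by its effects on responding.

The closest earlier result is the Darmois–Koopman–Pitman theorem: under regularity conditions, only exponential families have sufficient statistics of low dimension (Koopman, 1936; Pitman, 1936). For a continuous statistic with $d<n$ coordinates, Barndorff-Nielsen and Pedersen (1968) proved this for continuous positive densities when $d=1$, and for continuously differentiable ones when $d>1$. The theorem concerns an observer who has a statistical model and loses no information about it. A recent result derives an exponential family from order invariance, but only for natural-gradient learning within a regular parametric model ("Order-invariant online learning," 2026).

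Related ideas appear elsewhere. Kolmogorov (1930) derived a sum representation for strictly monotone means with a one-dimensional state. Work on functions of sets assumes that memory is a sum of features and asks how many are needed (Wagstaff et al., 2022; Zaheer et al., 2017). Li, Nguyen, and Woodruff (2014) derived a linear form for streaming algorithms that must handle deletions as well as insertions. The results below assume no model, update rule, monotonicity, sum form, or ability to delete.

The first section defines learners and their memories. The second proves the main result, Theorem 2: an order-invariant learner that continuously encodes $n$ exemplars in $d<n$ numbers has continuous asymptotes that depend on only $d$ means. The third section gives conditions under which these means are moments. The fourth treats learners with unlimited memory and gives the local classification in the analytic case. Proofs are collected in the Appendix.

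## LEARNERS AND THEIR MEMORIES

Unless stated otherwise, stimuli are points of a compact convex set $X\subset\mathbb R^m$ with nonempty interior. A category is a probability distribution on $X$. It is convenient to study one category, $A$, and to regard everything else in the experiment as a way of probing what was learned about it.

**DEFINITION 1.** An *output* is a sequence $F=(F_1,F_2,\ldots)$ of Borel functions $F_N:X^N\to[0,1]$. A *learner* is any collection of outputs. It is *order invariant* if each $F_N$ of each output is a symmetric function of its $N$ arguments.

In the main application, $F_N(x_1,\ldots,x_N)$ is the probability of responding $A$ to a transfer stimulus $y$, after training on these exemplars of $A$ and then on category $B$. There is one output for each $y$ and each plan of training on $B$. For example, the plan might call for $N$ random draws from a distribution $P_B$. A pdf estimator $\hat f$ also defines a learner, with outputs $\hat f(y)/[1+\hat f(y)]$.

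**DEFINITION 2.** Two lists $S,S'\in X^n$ are *equivalent* if

$$F_N(S,R)=F_N(S',R)$$

for every output $F$, every $N\ge n$, and every continuation $R\in X^{N-n}$. A *$d$-dimensional memory for $n$ exemplars* is a continuous map $T:X^n\to\mathbb R^d$ such that $S$ and $S'$ are equivalent whenever $T(S)=T(S')$.

Any model that responds on the basis of a state in $\mathbb R^d$, updated from a fixed initial value by continuous rules $s_t=U_t(s_{t-1},x_t)$, has such a memory for every $n$. The rules may change from trial to trial, and the trial number is available at no cost. Retrieval and response selection may be noisy or discontinuous. Encoding, however, is deterministic and continuous. Some restriction of this kind is needed, since a discontinuous code can pack any list into the digits of one number.

Under random sampling from a category distribution $P$, the long-run value of an output is

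$$\Phi(P)=\lim_{N\to\infty}E\,F_N(x_1,\ldots,x_N),\qquad x_i\ \text{independent with distribution }P. \tag{1}$$

Distributions are given the usual weak topology, in which $P_j\to P$ if $\int\phi\,dP_j\to\int\phi\,dP$ for every continuous $\phi$.

**DEFINITION 3.** A *regular asymptote* of an output is the function $\Phi$ of Eq. (1), restricted to a convex, relatively open set $\mathcal U$ of distributions on which it exists and is continuous.

Continuity means that slightly moving the stimuli, or slightly changing their frequencies, has a small effect on long-run response probabilities. With a continuous response rule, this holds everywhere for prototype models and for Gaussian or exponential exemplar models of fixed width. For models that fit a normal pdf, one takes $\mathcal U$ to be the distributions with nonsingular covariance matrices.

## COMPRESSION AND PARAMETRIC CATEGORIZATION

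Call any continuous real function of the stimulus a *feature*. The first step is to bound the number of feature sums that a memory can determine. For differentiable features, the rank of a Jacobian gives the answer. A merely continuous feature may oscillate at every scale, and continuous maps can raise dimension, so another argument is required. The following construction supplies it.

**LEMMA 1.** *Let $X$ be any path-connected space, and let $\phi_1,\ldots,\phi_k$ be features such that $1,\phi_1,\ldots,\phi_k$ are linearly independent. For a unit vector $u\in\mathbb R^k$, write $\phi_u=\sum_j u_j\phi_j$. Then there are continuous maps $x_1,\ldots,x_k$ from the unit sphere into $X$ such that*

$$\sum_{i=1}^k\phi_u(x_i(u))>\sum_{i=1}^k\phi_u(x_i(-u))\qquad\text{for every }u. \tag{2}$$

The lemma produces a sphere of training lists in which opposite lists always have different feature sums. It uses only $k$ exemplars for $k$ features. By the Borsuk–Ulam theorem, a continuous memory with fewer than $k$ coordinates must confuse some pair of opposite lists.

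**THEOREM 1.** *Let $X$ be any path-connected space, let $n>d$, and let $T:X^n\to\mathbb R^d$ be continuous. The features $\phi$ for which $\sum_{i=1}^n\phi(x_i)$ is a function of $T(x_1,\ldots,x_n)$ form a vector space of dimension at most $d+1$, constants included.*

One consequence is of independent interest in statistics.

**COROLLARY 1.** *Let $\{f_\theta\}$ be a family of continuous, strictly positive pdfs on a path-connected space $X$. Suppose that, for some $n>d$, there is a continuous $T:X^n\to\mathbb R^d$ such that*

$$\prod_{i=1}^n f_\theta(x_i)=G_\theta(T(x_1,\ldots,x_n))\,H(x_1,\ldots,x_n)$$

*for every $\theta$ and every list. Then there are features $\phi_1,\ldots,\phi_d$ and a member $f_{\theta_0}$ of the family such that*

$$f_\theta(x)=f_{\theta_0}(x)\exp\Big[c_0(\theta)+\sum_{j=1}^d c_j(\theta)\phi_j(x)\Big].$$

Thus the result that Barndorff-Nielsen and Pedersen obtained under continuity for $d=1$ holds for every $d$. To my knowledge, this has not previously been proved without a smoothness assumption.

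A human learner need not have a likelihood function, and nothing in Definition 2 says that its memory determines any feature sum. The next two lemmas show where sums come from. Given a regular asymptote $\Phi$ on $\mathcal U$, call a finite signed measure $\mu$ of total mass zero *invisible* if $\Phi(P)=\Phi(Q)$ whenever $P,Q\in\mathcal U$ and $Q-P$ is a multiple of $\mu$.

**LEMMA 2.** *The invisible measures of a regular asymptote form a linear subspace that is closed in the weak-star topology.*

For lists $S=(x_1,\ldots,x_n)$ and $S'=(x'_1,\ldots,x'_n)$, let

$$\mu_{S,S'}=\sum_i\delta_{x_i}-\sum_i\delta_{x'_i},$$

where $\delta_x$ is a unit mass at $x$. If order is irrelevant, one of two equivalent lists can be exchanged for the other anywhere in training, and as often as desired. A single confusion can therefore be repeated until it changes the category distribution.

**LEMMA 3.** *Let $S$ and $S'$ be equivalent for an order-invariant learner, and let $Y$ be a finite set containing their entries. Let $P$ and $P'$ be strictly positive distributions on $Y$ whose difference is a multiple of $\mu_{S,S'}$. Suppose that, among distributions on $Y$, the limit (1) for some output exists near $P$ and near $P'$ and is continuous at these two points. Then $\Phi(P)=\Phi(P')$.*

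Together these results give the main theorem.

**THEOREM 2.** *Suppose an order-invariant learner has a $d$-dimensional memory for $n$ exemplars, for at least one $n>d$. Then there are features $\phi_1,\ldots,\phi_d$ such that every regular asymptote of every output has the form*

$$\Phi(P)=G\Big(\int\phi_1\,dP,\ \ldots,\ \int\phi_d\,dP\Big),\qquad P\in\mathcal U. \tag{3}$$

*The function $G$ depends on the asymptote, but the features do not.*

Equation (3) is the sense in which the learner is parametric. It describes a category by $d$ parameters, each a population mean, and treats categories with the same parameters alike. Note that compression is required at only one point in training. Nothing is assumed about the size of memory before or after that point.

Both numerical conditions are sharp. A learner that keeps $d$ running sums has a $d$-dimensional memory for every $n$, and it can attain any asymptote of the form (3) with $G$ continuous and valued in $[0,1]$. Hence $d$ features may be needed. Also, $n>d$ cannot be weakened to $n\ge d$. On an interval, a Gaussian kernel estimator of fixed width needs only $n$ numbers for $n$ exemplars. Its asymptotes determine $P$, which no finite set of means does.

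It follows that the continuum of order-invariant learners has a gap. Either the learner needs at least $n$ numbers after $n$ exemplars, for every $n$, or all its regular asymptotes are determined by finitely many means. A memory that grows like $\log n$, $\sqrt n$, or even $n/2$ falls in the second case.

The theorem also limits what can be learned in small experiments.

**COROLLARY 2.** *Consider a subject trained on equally many exemplars of $A$ and $B$ and tested with equal baserates. Suppose the hypotheses of Theorem 2 hold for each category. Suppose also that the asymptotic probability $\Phi_y(P_A,P_B)$ of responding $A$ to $y$ always exists and is continuous in each distribution. Then any $2d+2$ distinct stimuli carry two category distributions with disjoint supports on which asymptotic accuracy is at most $1/2$.*

Exact order invariance is an idealization. It can be replaced by the requirement that order effects eventually disappear, at the cost of a stronger assumption on memory. Call a regular asymptote *order free* if

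$$F_{N_j}(S_j)\to\Phi(P)$$

for every sequence of lists $S_j$ whose lengths $N_j$ tend to infinity and whose empirical distributions converge to some $P\in\mathcal U$. The lists may be arranged in any way, including in blocks.

**THEOREM 3.** *Suppose a learner, not necessarily order invariant, has a $d$-dimensional memory for $n$ exemplars for infinitely many $n$. Then there are features $\phi_1,\ldots,\phi_d$ such that every order-free asymptote has the form (3).*

For example, consider any network with finitely many weights and deterministic continuous updates. Its regular asymptotes are functions of finitely many means, or else the arrangement of training has effects that persist in arbitrarily long experiments.

## WHICH PARAMETERS ARE ESTIMATED?

Theorem 2 leaves the features unspecified. They can be identified if the learner's confusions do not depend on the coordinates of the stimulus space. Say that a map $h:X\to X$ *preserves equivalence* if applying $h$ to all entries of two equivalent lists yields two equivalent lists. For example, lists with equal means and covariances still have equal means and covariances after any affine map.

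**THEOREM 4.** *Assume the hypotheses of Theorem 2.*

(a) *Suppose equivalence is preserved by every change of origins and units, $x^{(j)}\mapsto\lambda_jx^{(j)}+t_j$ with $\lambda_j>0$, that maps $X$ into itself. Then the features in Eq. (3) can be taken to be at most $d$ monomials in the coordinates $x^{(1)},\ldots,x^{(m)}$.*

(b) *Suppose equivalence is preserved by every invertible affine map that sends $X$ into itself. Then the features can be taken to be all monomials of degrees $1$ through $k$, for some $k\ge0$ with*

$$\binom{m+k}{m}\le d+1 .$$

Under these conditions, the use of moments is a consequence of compression. The case $k=1$ gives the information used by a prototype model. The case $k=2$ gives the information used by the normal-theory version of the general quadratic classifier (Maddox & Ashby, 1993). For instance, with two-dimensional stimuli and $d\le8$, part (b) forces $k\le2$. Regular asymptotes then cannot distinguish two categories with the same mean and covariance matrix.

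The theorem does not determine $G$, so it does not by itself yield normal pdfs or quadratic bounds. Myung (1994) supplied a rationale for that further step by showing how maximum entropy inference leads from these moments to the normal distribution.

## NONPARAMETRIC AND MIXED LEARNERS

Ashby and Alfonso-Reese showed that exemplar storage, with suitable changes in discriminability, is sufficient for consistent learning. Lemma 3 gives a converse for order-invariant subjects who must cope with every finite set of stimuli. Regularity in the sense of Definition 3 is not needed.

**THEOREM 5.** *Consider an order-invariant subject trained on equally many exemplars of each category. Suppose one of the following holds for all finitely supported $P_A$ and $P_B$ on $X$ and every $y$ in their supports:*

(a) *the subject asymptotically probability matches, so that $\Phi_y=P_A(y)/[P_A(y)+P_B(y)]$;*

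(b) *the subject is asymptotically optimal, so that $\Phi_y=1$ if $P_A(y)>P_B(y)$ and $\Phi_y=0$ if $P_A(y)<P_B(y)$.*

*Then two lists are equivalent only if one is a rearrangement of the other. Every memory for $n$ exemplars has dimension at least $mn$.*

Between fewer than $n$ numbers and the full $mn$, there is room for learners that compress each exemplar only partly. When response probabilities are analytic, their local structure can be described completely. The next result concerns finite samples, and it assumes neither a limit on memory nor the existence of an asymptote.

**THEOREM 6.** *Consider an order-invariant learner in which every $F_N$ is continuous on $X^N$ and real analytic in its interior. Then there are integers $0\le a\le m$, $b\ge0$, and $n_0$, an open set $X_1\subset X$ of full Lebesgue measure, and analytic maps*

$$g:X_1\to\mathbb R^a,\qquad \phi:X_1\to\mathbb R^b,$$

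*with the following properties for every $n\ge n_0$.*

(a) *Almost every list of length $n$ has a neighborhood in which two lists are equivalent if and only if they have the same value of*

$$M(x_1,\ldots,x_n)=\Big(g(x_1),\ldots,g(x_n),\ \sum_{i=1}^n\phi(x_i)\Big). \tag{4}$$

(b) *Every memory for $n$ exemplars has dimension at least $an+b$.*

(c) *If equivalent lists remain equivalent under every common shift that keeps them in $X$, then $g$ can be taken to be linear.*

The first part of Eq. (4) is an exemplar store for $a$ attributes. The second is a prototype in a space of $b$ features. The same $g$ and $\phi$ serve for all sufficiently long lists and all outputs. Under part (c), the exemplar store attends to a fixed linear subspace of the stimulus space.

The generalized context model with Gaussian similarity and fixed attention weights has $b=0$, and $a$ is the number of dimensions receiving attention. A Gaussian prototype model that attends to all dimensions has $a=0$ and $b=m$. A normal pdf estimator, with a fixed positive noise variance added along the diagonal of its covariance matrix, has $a=0$ and $b=m(m+3)/2$. Theorem 6 shows that, locally and for analytic order-invariant learners, combinations of these two kinds of storage exhaust the possibilities.

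## DISCUSSION

The three questions of the introduction now have conditional answers. For an order-invariant learner, a continuous code with fewer numbers than exemplars makes every regular asymptote parametric. The parameters are moments if confusions are unaffected by changes of origins and units. Finally, a learner that escapes Eq. (3) with a regular asymptote must either hold at least one number per exemplar or give up order invariance or deterministic continuous encoding.

These results suggest looking for pairs of training conditions that have the same effect on transfer. Under Eq. (3), the changes in stimulus frequency that preserve the $d$ means form a linear space, which is the same for every transfer stimulus and every contrast category. If such changes exist, Theorem 4 says which to try first: those that preserve low-order moments. Conversely, within the assumptions of Corollary 2, a subject who learns every nonoverlapping task on $2d+2$ stimuli to better than chance cannot be compressing both categories to $d$ numbers.

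The assumptions exclude some plausible processes. One is random encoding. A subject could keep a single randomly chosen exemplar and respond $A$ with probability equal to its similarity to the stimulus. The mean response would then be proportional to a kernel estimate, although only $m$ numbers are stored. Thus Theorem 2 fails for random encoding, and averaging over subjects can make small memories look large. Another is the storage of extremes. A subject who remembers only the largest value on one dimension has a one-dimensional memory, but the asymptote is discontinuous and the outputs are not analytic. The results also require a continuum of possible stimuli, and they count coordinates rather than bits. Finally, Theorem 6 is local and does not say when two distant lists are equivalent.

## APPENDIX

Three standard results are used repeatedly.

- *Borsuk–Ulam theorem.* A continuous map from the unit sphere of $\mathbb R^{d+1}$ into $\mathbb R^d$ takes the same value at some pair $u,-u$ (Matoušek, 2003). In particular, no nonempty open subset of $\mathbb R^k$ maps continuously and injectively into $\mathbb R^d$ if $d<k$.
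- *Krein–Šmulian theorem.* A linear subspace of the dual of a Banach space is weak-star closed if its intersection with the closed unit ball is weak-star closed (Conway, 1990, Chap. V).
- *Hahn–Banach theorem.* If $K$ is a set of finite signed measures on the compact set $X$, and $V$ is the space of features annihilated by $K$, then the weak-star closed span of $K$ consists of all measures that annihilate $V$ (Conway, 1990, Chap. V).

The use of the Borsuk–Ulam theorem to bound continuous codes is classical (DeVore, Howard, & Micchelli, 1989), and Wagstaff et al. (2022) applied it to sum representations. Lemma 1 uses a covering by several families of small disjoint sets, a device familiar from dimension theory (Ostrand, 1965). Measuring transmitted information by the rank of a set of gradients, as in the proof of Theorem 6, follows Abelson (1980).

*Proof of Lemma 1.* Choose finitely many points on which $1,\phi_1,\ldots,\phi_k$ are linearly independent, and a path through them. After composing with this path, we may assume that $X=[0,1]$. No $\phi_u$ is constant, so by compactness

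$$w=\min_{|u|=1}\big(\max\phi_u-\min\phi_u\big)>0 .$$

Take a fine triangulation of the sphere that is symmetric under $u\mapsto-u$, and form its barycentric subdivision. Each vertex $v$ of the subdivision is the center of an original simplex. Give $v$ color $i\in\{1,\ldots,k\}$ if that simplex has dimension $i-1$. Let $t_v(u)$ be the barycentric coordinate of $u$ at $v$, taken to be zero outside the simplices containing $v$. These functions are continuous and have three properties:

(i) for each $u$ and each color, at most one vertex $v$ of that color has $t_v(u)>0$;

(ii) for each $u$, some vertex has $t_v(u)\ge1/k$;

(iii) $v$ and $-v$ have the same color, and $t_{-v}(-u)=t_v(u)$.

Make the triangulation fine enough that

$$\max_X|\phi_u-\phi_v|\le\frac{w}{4k}\qquad\text{whenever }t_v(u)>0. \tag{A-1}$$

From each pair of opposite vertices select one, $v$, and define two paths $\alpha_v,\beta_v:[0,1]\to X$ as follows. Between times $0$ and $1/(2k)$, they travel together from $0$ to a minimizer of $\phi_v$. Thereafter $\beta_v$ stays at the minimizer, while $\alpha_v$ travels to a maximizer, arrives at time $1/k$, and stays there. Hence

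$$\phi_v(\alpha_v(t))-\phi_v(\beta_v(t))\ \ge\ \begin{cases}0&\text{for all }t,\\ w&\text{for }t\ge1/k.\end{cases} \tag{A-2}$$

For the opposite vertex, put $\alpha_{-v}=\beta_v$ and $\beta_{-v}=\alpha_v$. Since $\phi_{-v}=-\phi_v$, Eq. (A-2) holds for every vertex.

Define $x_i(u)=\alpha_v(t_v(u))$ if a vertex $v$ of color $i$ has $t_v(u)>0$, and $x_i(u)=0$ otherwise. This is well defined by (i), and it is continuous because every path starts at $0$. By (iii), $x_i(-u)=\beta_v(t_v(u))$ in the first case and $x_i(-u)=0$ in the second.

By Eqs. (A-1) and (A-2), each difference

$$\phi_u(x_i(u))-\phi_u(x_i(-u))$$

is at least $-w/(2k)$. By (ii), one of them is at least $w-w/(2k)$. Their sum is therefore at least $w/2$. ∎

*Proof of Theorem 1.* The features in question form a vector space containing the constants. If its dimension exceeds $d+1$, apply Lemma 1 to $k=d+1$ of its members. Extend $(x_1(u),\ldots,x_k(u))$ to a list $S(u)$ of length $n$ by adding fixed entries. The Borsuk–Ulam theorem gives a $u$ with $T(S(u))=T(S(-u))$. The sums of $\phi_u$ over these two lists must then agree, contrary to Eq. (2). ∎

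*Proof of Corollary 1.* Fix $\theta_0$. For each $\theta$, the function $\log(f_\theta/f_{\theta_0})$ is a feature whose sum over a list is a function of $T$. By Theorem 1, all these functions lie in the span of the constants and $d$ features. ∎

*Proof of Lemma 2.* We first establish a criterion that is also used later.

> **Criterion.** A measure $\mu$ of total mass zero is invisible if there is a distribution $\rho$ with the following property. Whenever $Q\in\mathcal U$ and $Q\ge\varepsilon\rho$ for some $\varepsilon>0$, we have $Q+s\mu\in\mathcal U$ and $\Phi(Q+s\mu)=\Phi(Q)$ for all sufficiently small $|s|$.

To verify it, let $P$ and $P+t\mu$ lie in $\mathcal U$. Consider the segment

$$(1-\varepsilon)(P+s\mu)+\varepsilon\rho,\qquad s\text{ between }0\text{ and }t.$$

For small $\varepsilon$, its endpoints lie in $\mathcal U$ by openness, and so the whole segment does by convexity. The function $\Phi$ is locally constant on the segment and hence constant. Letting $\varepsilon\to0$ gives $\Phi(P)=\Phi(P+t\mu)$.

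Multiples of invisible measures are invisible by definition. If $\mu$ and $\nu$ are invisible and nonzero, take $\rho$ proportional to $|\mu|+|\nu|$. For $Q$ as in the criterion and small $|s|$, both $Q+s\mu$ and $Q+s\mu+s\nu$ lie in $\mathcal U$, and $\Phi$ takes the value $\Phi(Q)$ at each. Thus $\mu+\nu$ is invisible.

The unit ball of measures is weak-star metrizable. By the Krein–Šmulian theorem, it remains to consider a sequence of invisible measures $\mu_j$, of total variation at most 1, that converges to $\mu$. Choose distributions $\rho_j\ge|\mu_j|$, and pass to a subsequence along which $\rho_j\to\rho$. Then $\rho\pm\mu\ge0$.

Let $Q\in\mathcal U$ satisfy $Q\ge\varepsilon\rho$. For sufficiently small $|s|\le\varepsilon$, we have $Q+s\mu\in\mathcal U$. Put

$$Q_j=Q-\varepsilon\rho+\varepsilon\rho_j .$$

Both $Q_j$ and $Q_j+s\mu_j$ are distributions. They converge to $Q$ and $Q+s\mu$, so they eventually lie in $\mathcal U$, where $\Phi(Q_j)=\Phi(Q_j+s\mu_j)$. By continuity, $\Phi(Q)=\Phi(Q+s\mu)$. The criterion shows that $\mu$ is invisible. ∎

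*Proof of Lemma 3.* Write $\mu=\mu_{S,S'}$ and $P'=P+t\mu$, and let $n$ be the length of $S$. For lists drawn from $Y$, order invariance makes $F_N$ a function of the vector $c$ of counts. If all counts are at least $n$, the list can be arranged to begin with $S'$, which can then be replaced by $S$, and vice versa. Therefore

$$F_N(c\pm\mu)=F_N(c)\qquad\text{if all entries of }c\text{ are at least }n. \tag{A-3}$$

Let $Q$ be uniformly distributed on the simplex of distributions on $Y$. Given $Q$, let $c$ be the counts of $N$ independent draws from $Q$. By the Dirichlet integral, $c$ is uniformly distributed over all count vectors with total $N$. Also, $c/N-Q\to0$ in probability.

Let $w\ge0$ be a continuous function supported in a small ball about $P$, with $Ew(Q)=1$, and put $w'(q)=w(q-t\mu)$. Choose the ball so that its closure and its translate by $t\mu$ lie in the interior of the simplex and in the region where the limit (1) exists. Bounded convergence and the uniform continuity of $w$ give

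$$E[w(Q)\Phi(Q)]=\lim_{N\to\infty}E[w(c/N)F_N(c)]. \tag{A-4}$$

The same identity holds for $w'$.

Suppose $w(c/N)>0$ and $N$ is large. All vectors on the segment from $c$ to $c+\lfloor tN\rfloor\mu$ then have entries at least $n$. By Eq. (A-3), $F_N$ has the same value at its two ends. Since $c$ is uniform, a change of summation variable gives

$$E[w(c/N)F_N(c)]=E\Big[w\Big(\frac{c-\lfloor tN\rfloor\mu}{N}\Big)F_N(c)\Big]=E[w'(c/N)F_N(c)]+o(1).$$

Hence $E[w(Q)\Phi(Q)]=E[w'(Q)\Phi(Q)]$. Shrinking the ball yields $\Phi(P)=\Phi(P')$. ∎

*Proof of Theorem 2.* Let $K$ be the set of measures $\mu_{S,S'}$ for equivalent lists of length $n$. Define

$$V=\Big\{\phi\text{ continuous}:\int\phi\,d\mu=0\text{ for all }\mu\in K\Big\}. \tag{A-5}$$

If $\phi\in V$, its sum over a list is a function of $T$, because lists with the same value of $T$ are equivalent. By Theorem 1, $V$ is spanned by the constants and at most $d$ features. Call them $\phi_1,\ldots,\phi_d$, adding zero functions if necessary.

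Fix a regular asymptote. We show that each $\mu=\mu_{S,S'}\in K$ is invisible. Let $\rho$ be uniform on the entries of $S$ and $S'$, and let $Q\in\mathcal U$ satisfy $Q\ge\varepsilon\rho$. Approximating $Q-\varepsilon\rho$ by finitely supported measures of the same mass gives finitely supported distributions $Q_j\ge\varepsilon\rho$ with $Q_j\to Q$.

For small $|s|$, independently of $j$, the distributions $Q_j$ and $Q_j+s\mu$ have the same support, and $Q+s\mu\in\mathcal U$. For large $j$, both $Q_j$ and $Q_j+s\mu$ lie in $\mathcal U$, so Lemma 3 gives $\Phi(Q_j)=\Phi(Q_j+s\mu)$. Passing to the limit and applying the criterion shows that $\mu$ is invisible.

Now suppose that $P,Q\in\mathcal U$ give the same means to $\phi_1,\ldots,\phi_d$. Then $Q-P$ annihilates $V$. By the Hahn–Banach theorem, it lies in the weak-star closed span of $K$. It is therefore invisible by Lemma 2, and $\Phi(P)=\Phi(Q)$. This is Eq. (3). ∎

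*Proof of Corollary 2.* Theorem 2 provides $d$ features for each category. At each stimulus, form the vector consisting of 1 and these $2d$ feature values. Any $2d+2$ such vectors are linearly dependent. The positive and negative parts of a dependence, when normalized, are distributions $P$ and $Q$ with disjoint supports and equal means on all $2d$ features. Hence

$$\Phi_y(P,Q)=\Phi_y(Q,Q)=\Phi_y(Q,P)\qquad\text{for every }y.$$

The tasks $(P,Q)$ and $(Q,P)$ have the same stimulus frequencies and the same asymptotic responses, but opposite correct answers. Their accuracies sum to 1. ∎

*Proof of Theorem 3.* Let $W$ be the space of measures of total mass zero that are invisible for every order-free asymptote. It is weak-star closed by Lemma 2. Let $V$ be the space of features that $W$ annihilates. As in the last paragraph of the proof of Theorem 2, it suffices to show that $\dim V\le d+1$.

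Suppose not, and apply Lemma 1 to $k=d+1$ members of $V$. For each $n\ge k$ at which a $d$-dimensional memory exists, form a list $S_n(u)$ by repeating $(x_1(u),\ldots,x_k(u))$ a total of $\lfloor n/k\rfloor$ times and filling the remaining places with a fixed stimulus. By the Borsuk–Ulam theorem, $S_n(u_n)$ and $S_n(-u_n)$ are equivalent for some $u_n$.

Pass to a subsequence along which $u_n\to u$. The empirical distributions of the two lists converge to

$$Q_\pm=\frac1k\sum_{i=1}^k\delta_{x_i(\pm u)} .$$

Put $\mu=Q_+-Q_-$. By Eq. (2), $\int\phi_u\,d\mu>0$, so $\mu\notin W$.

Now take any order-free asymptote, and set $\rho=(Q_++Q_-)/2$. Let $Q\in\mathcal U$ satisfy $Q\ge\varepsilon\rho$. For small $s>0$, we have $Q+s\mu\in\mathcal U$, and $(Q-sQ_-)/(1-s)$ is a distribution. Choose lists $R_n$ of length $\lfloor n(1-s)/s\rfloor$ whose empirical distributions converge to it.

The lists $(S_n(-u_n),R_n)$ and $(S_n(u_n),R_n)$ give identical outputs. Their empirical distributions converge to $Q$ and $Q+s\mu$, respectively. Hence $\Phi(Q)=\Phi(Q+s\mu)$. Exchanging $Q_+$ and $Q_-$ handles negative $s$. The criterion now gives $\mu\in W$, a contradiction. ∎

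*Proof of Theorem 4.* Let $V$ be the space in Eq. (A-5). It has dimension at most $d+1$ and is therefore closed under uniform limits. If $h$ preserves equivalence and $\phi\in V$, then $\phi\circ h\in V$. Place the origin in the interior of $X$. For $0<\lambda<1$, every affine map sufficiently close to $x\mapsto\lambda x$ sends $X$ into itself.

First, all members of $V$ are smooth. Averaging $\phi(\lambda x+t)$ over $t$, with a smooth density concentrated near zero, gives a member of $V$ that extends smoothly to $\mathbb R^m$. Such averages approach $\phi$ uniformly as $\lambda\to1$ and the density concentrates. The smooth members thus form a dense subspace of the finite-dimensional space $V$, and so they are all of $V$.

For (a), differentiate with respect to the shifts and scale factors at the map $x\mapsto\lambda x$, and then let $\lambda\to1$. This shows that $V$ is invariant under the operators $\partial_j$ and $D_j=x^{(j)}\partial_j$. They satisfy

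$$D_j\partial_j=\partial_j(D_j-1).$$

On the complexification of $V$, the operator $\partial_j$ therefore maps the generalized eigenspace of $D_j$ with eigenvalue $z$ into the one with eigenvalue $z-1$. There are finitely many eigenvalues, so some power of $\partial_j$ vanishes on $V$. This holds for each $j$, and hence $V$ consists of polynomials.

Distinct monomials are joint eigenvectors of $D_1,\ldots,D_m$ with distinct lists of eigenvalues. Thus $V$ is spanned by monomials. Since $V$ is invariant under each $\partial_j$, it contains every monomial that divides one of these. The same description therefore holds with the original origin.

For (b), differentiation with respect to the other matrix entries shows that $V$ is also invariant under each $x^{(i)}\partial_j$. These operators lead from any monomial to a nonzero multiple of any other of the same degree. If $k$ is the largest degree in $V$, it follows that $V$ consists of all polynomials of degree at most $k$. Its dimension is $\binom{m+k}{m}$. ∎

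*Proof of Theorem 5.* Suppose $S$ and $S'$ are equivalent and $\mu=\mu_{S,S'}\ne0$. Choose $y$ with $\mu(\{y\})>0$. Let $Y$ be the set of entries of the two lists, and let $P_B$ be uniform on $Y$. For small $t>0$, the distributions $P_B+t\mu$ and $P_B-t\mu$ are strictly positive on $Y$. Under either (a) or (b), the function $\Phi_y(\cdot,P_B)$ on the simplex is defined and continuous near both points, and it takes different values at them. This contradicts Lemma 3. Hence $\mu=0$, and $S'$ is a rearrangement of $S$.

A memory is consequently injective on a product of $n$ disjoint open balls in $X$. Its dimension must be at least $mn$. ∎

*Proof of Theorem 6.* All stimuli in this proof lie in the interior of $X$. By continuity, continuations from the interior suffice to determine equivalence.

For a list $S$ of length $n$, let $C(S)\subset(\mathbb R^m)^n$ be the span of the gradients at $S$ of all functions $F_N(\cdot,R)$, where $F$ is an output, $N\ge n$, and $R$ is a continuation. A vector in $C(S)$ has one block of $m$ coordinates for each exemplar. Permuting $S$ permutes these blocks. Moreover,

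$$\text{deleting the blocks of }S'\text{ maps }C(S,S')\text{ into }C(S), \tag{A-6}$$

because $S'$ can be regarded as part of the continuation.

*Step 1: The dimension of $C(S)$.* Let $r_N(k)$ be the maximum, over lists of length $N$, of the dimension of the projection of $C(S)$ onto $k$ specified blocks. By symmetry, the choice of blocks does not matter. The maximum is attained on an open set of full measure, because an analytic minor that is not identically zero vanishes only on a null set. Call a list *generic* if all such maxima are attained for it and for each of its sublists. The generic lists of each length form an open set of full measure.

The dimension of a projection is a nondecreasing submodular function of the set of blocks. Evaluating it at a generic list shows that $r_N(k)$ is nondecreasing and concave in $k$, with $r_N(0)=0$ and increments at most $m$. By Eq. (A-6), it is nonincreasing in $N$.

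Let $r(k)=\lim_N r_N(k)$. Its increments are nonincreasing nonnegative integers. Hence there are integers $0\le a\le m$, $b\ge0$, and $k_0\ge1$ with $r(k)=ak+b$ for $k\ge k_0$. Choose $n_0\ge k_0+1$ so that $r_N$ agrees with $r$ at $k_0$ and $k_0+1$ for all $N\ge n_0$. Concavity gives $r_N(k)\le ak+b$ for $k\ge k_0$, while $r_N(k)\ge r(k)$. Therefore

$$r_N(k)=ak+b\qquad\text{for }N\ge n_0,\quad k_0\le k\le N. \tag{A-7}$$

In particular, the map in Eq. (A-6) is onto when $(S,S')$ is generic and $S$ has length at least $n_0$.

*Step 2: The form of $C(S)$.* By Fubini's theorem, we can fix a list $S_0$ of length $n_0$ such that $(S_0,S)$ is generic for almost every $S$ of each length. Let $X_0$ be the set of $x$ for which $(S_0,x)$ is generic. It is open and has full measure. For $x\in X_0$, define

$$E(x)=\{\xi\in\mathbb R^m:(0,\xi)\in C(S_0,x)\}.$$

By Eq. (A-7), this space has dimension $a$. For each $c\in C(S_0)$, there is a unique vector $\Lambda(x)c$ orthogonal to $E(x)$ such that $(c,\Lambda(x)c)\in C(S_0,x)$. Both $E(x)$ and the linear map $\Lambda(x)$ depend analytically on $x$, since they are obtained locally from analytic matrices of constant rank.

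Let $S=(x_1,\ldots,x_n)$, with $n\ge n_0$ and $(S_0,S)$ generic. Applying Eq. (A-6) to each sublist $(S_0,x_i)$ shows that every vector of $C(S_0,S)$ has the form

$$\big(c,\ \Lambda(x_1)c+\xi_1,\ \ldots,\ \Lambda(x_n)c+\xi_n\big),\qquad c\in C(S_0),\quad \xi_i\in E(x_i).$$

The space of all such vectors has dimension $an_0+b+an$, which equals $\dim C(S_0,S)$. Thus all of them belong to $C(S_0,S)$.

Let $\Omega$ be the finite-dimensional space of vector fields $x\mapsto\Lambda(x)c$ on $X_0$. Projection onto the blocks of $S$ gives

$$C(S)=\big\{\big(\xi_1+\omega(x_1),\ldots,\xi_n+\omega(x_n)\big):\ \xi_i\in E(x_i),\ \omega\in\Omega\big\}. \tag{A-8}$$

Each $\omega(x_i)$ is orthogonal to $E(x_i)$, and $\dim C(S)=an+b$. Hence the evaluation map

$$\omega\mapsto(\omega(x_1),\ldots,\omega(x_n))$$

has rank $b$. For large $n$, evaluation is injective on some nonempty open set of lists, because $\Omega$ is a finite-dimensional space of continuous fields. It follows that $\dim\Omega=b$. Evaluation is therefore injective at every list for which Eq. (A-8) was derived. Let $\omega_1,\ldots,\omega_b$ be a basis of $\Omega$.

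*Step 3: Integration.* Identify vector fields with differential 1-forms. Near a generic list, $C$ has a basis of differentials $df_l$. A smooth form $\Theta$ with values in $C$ can thus be written as $\sum_l h_l\,df_l$, so that $d\Theta=\sum_l dh_l\wedge df_l$. Consequently,

$$d\Theta(u,v)=0\qquad\text{whenever }u\text{ and }v\text{ are orthogonal to }C(S). \tag{A-9}$$

Take $S=(x,S_1,S_2)$, where $S_1$ and $S_2$ have length $n_0$ and $(S_0,S)$ is generic. Such lists exist for almost every $x$. Let $u_0$ and $v_0$ be orthogonal to $E(x)$.

Evaluation at $S_1$ is injective, so its adjoint is onto. We can therefore choose blocks $u_1$, each orthogonal to the space $E$ at the corresponding entry of $S_1$, whose total inner product with each $\omega_j$ is $-\omega_j(x)\cdot u_0$. By Eq. (A-8), $u=(u_0,u_1,0)$ is orthogonal to $C(S)$. In the same way, choose $v=(v_0,0,v_2)$ orthogonal to $C(S)$. Only in the first block can both vectors be nonzero.

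Apply Eq. (A-9) first to a local section $\eta$ of $E$ placed in the first block, and then to the form that equals $\omega_j$ in every block. The results are

$$d\eta(u_0,v_0)=0,\qquad d\omega_j(u_0,v_0)=0. \tag{A-10}$$

These identities hold for almost every $x$, and hence throughout $X_0$ by continuity.

By the Frobenius theorem, the first identity gives local analytic coordinates $(g,z)$ in which $E$ is spanned by $dg_1,\ldots,dg_a$. The second says that each $\omega_j$ is closed on the level sets of $g$. The Poincaré lemma in $z$, with $g$ as a parameter, then gives local analytic functions $\phi_j$ with $\omega_j-d\phi_j\in E$.

Cover $X_0$, apart from a null set, by countably many disjoint open cubes, each contained in one of these coordinate neighborhoods. Let $X_1$ be their union, and define $g$ and $\phi$ cube by cube.

*Step 4: Conclusions.* Let $S\in X_1^n$, with $n\ge n_0$ and $(S_0,S)$ generic. By Eq. (A-8), throughout a neighborhood of $S$ the space $C$ is spanned by the differentials of the $an+b$ components of $M$. These differentials are independent by Eq. (A-7). Choose a coordinate box about $S$ in which $M$ is a coordinate projection.

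Every $F_N(\cdot,R)$ has zero derivative along the fibers of $M$ in this box. Thus lists in the box with the same value of $M$ are equivalent. Conversely, some $an+b$ of the functions $F_N(\cdot,R)$ have independent differentials at $S$. By the inverse function theorem, their values determine $M$ in a smaller box. This proves (a).

A memory must be injective on a small slice of dimension $an+b$ transverse to the fibers of $M$. This proves (b).

For (c), observe that at the lists just considered, $C(S)$ is the orthogonal complement of the tangent space to the equivalence class of $S$. Shift invariance therefore gives $C(S+t)=C(S)$ whenever both lists are of this kind. By Eq. (A-8) and the injectivity of evaluation at a list $S_1$ of length $n_0$,

$$E(x)=\{\xi:(\xi,0)\in C(x,S_1)\}.$$

For almost every pair $x,x'$, we can choose $S_1$ with entries near $x$ so that both $(x,S_1)$ and its shift by $x'-x$ are of the required kind. Hence $E(x)=E(x')$ for almost every pair, and by continuity $E$ is constant on $X_1$. The argument for (a) required of $g$ only that its differentials span $E$, so $g$ may be taken to be linear. ∎
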